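# Smoothed Online Load Balancing Using Imperfect Predictions and Necklace Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online distributed streaming problem, a learner assigns $k$ topics to $m$ servers in every round and pays the largest server load plus a price for each topic it moves. The theory of smoothed online combinatorial optimization of Wang et al. (2022) bounds the regret per round by $O(k/S+\sqrt k\,\eta_S)$. Here $S$ is the planning window and $\eta_S$ is the Euclidean error of predictions $S$ rounds ahead. We ask how the regret really grows with the number of topics. For fixed $m$ and a fixed price, we answer this up to constant factors for every error profile. The known bound is optimal among deterministic algorithms, but a randomized algorithm achieves $O(\sqrt{k/S}+\eta_S+1)$. The smaller of the two bounds, at the best window, is the minimax regret. The algorithm repairs a random assignment by splitting a necklace that runs along the time axis. An efficient variant loses an additive $O(\log k)$.

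## 1 Introduction

We consider the *online distributed streaming* problem, which Wang et al. (2022) use to motivate and test their theory of smoothed online combinatorial optimization. A system such as Apache Kafka keeps each of $k$ topics on one of $m$ servers. The traffic of every topic may change in every round. The learner sees imperfect predictions of the traffic and pays for both the busiest server and the topics it moves. Its performance is measured by *dynamic regret*.

Wang et al. optimize the predicted cost over a planning window. Each window loses at most the maximal switching cost $B$, plus $2L$ times its total prediction error, where $L$ is the Lipschitz constant of the cost. In the streaming problem, $B=\Theta(k)$ and $L=\sqrt k$. The bound therefore allows every topic to move at every window, and every error to fall on the worst server. Their lower bound uses a different cost function and no switching cost, so it does not show that either loss is necessary.

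In this paper, we ask **how much regret a system with many topics must incur, given the quality of its predictions**. Both losses turn out to be necessary for deterministic algorithms. With randomization, a window of $S\le k$ rounds needs only $O(\sqrt{kS})$ migrations, and prediction errors are amplified only by a constant.

### Main Contribution

Our main contribution is the minimax regret of the streaming problem, with no logarithmic gap. Throughout, $C$, $c$, $O(\cdot)$ and $\Theta(\cdot)$ involve positive constants that depend only on the number of servers and the price of a migration.

- We balance the predictions for any $S$ rounds with $O(\sqrt{kS}+S)$ migrations from a random assignment, in a way that is robust to all prediction errors (Theorem 3.3).
- We derive a dynamic planning window with regret $O(\sqrt{kTI})$ after the initial placement, where $I$ is the number of windows in $T$ rounds (Theorem 3.4).
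- We prove lower bounds (Theorem 3.5) that determine the randomized and deterministic minimax regret (Theorem 3.6).
- Lastly, we give an efficient variant that avoids the NP-hard planning problem. It is minimax optimal whenever the minimax regret per round is at least $\log k$ (Theorem 4.1).

The following rates per round are special cases, each tight up to constants.

| Predictions | Deterministic (attained by Wang et al.'s planner) | Randomized |
|---|---|---|
| Exact for $W\le k$ rounds, none beyond | $k/W$ | $\sqrt{k/W}$ |
| $\eta_S=\min\{S^a,\sqrt k\}$ with $a\ge0$ | $k^{(2a+1)/(2a+2)}$ | $k^{a/(2a+1)}$ |
| $\eta_S=\eta\in[k^{-1/2},1]$ | $\sqrt k\,\eta$ | $1$ |

The last row shows a plateau: reducing the error from $1$ to $k^{-1/2}$ improves the randomized regret by at most a constant factor.

### 1.1 Related Work

**Smoothed online optimization with predictions.** Chen et al. (2016) and Li and Li (2020) analyze noisy multi-step predictions for convex problems. Lin et al. (2020) allow non-convex costs under a growth condition, with exact predictions. These results do not cover the streaming problem with imperfect predictions. The best earlier guarantee we know for it is that of Wang et al. (2022).

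**Load balancing with recourse.** Scheduling with migration (Sanders et al., 2009) and discrepancy with recourse (Gupta et al., 2021) change one job or vector per step. Here all $k$ weights may change at once. Chen et al. (2026) use short predictions of evolving workloads, but they place new requests rather than migrate existing ones.

**Necklace splitting.** Hobby and Rice (1965) and Alon (1987) divide several measures equally with few cuts. Stromquist and Woodall (1985) obtain an arbitrary common ratio. Our Lemma A.3 adapts their halving argument to ratios that vary along the necklace. Splitting with the guaranteed number of cuts is PPA-complete (Filos-Ratsikas and Goldberg, 2019), and Alon and Graur (2020) give an efficient algorithm with a logarithmic factor more cuts. Advani et al. (2025) maintain a splitting while the necklace is edited. In our use, the necklace is fixed and its cuts are migration times.

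**Balanced random assignments.** Experimental design also seeks assignments that are balanced and close to random (Krieger et al., 2019; Harshaw et al., 2024), but those assignments do not change over time. We borrow the projection of a random point from Rothvoss (2014), and the use of an offset process from Liang et al. (2015). Lemma A.2 is a special case of the idea of sub-isotropic rounding (Bansal, 2019).

## 2 Problem Statement

Fix $m\ge2$ and $\lambda>0$. Let $\mathcal Y$ be the set of nonnegative $k\times m$ matrices whose rows sum to one. Its integral points form the set $\mathcal X$ of assignments. A row is *fractional* if it is not integral. We write

$$\operatorname{mv}(y,y')=\tfrac12\sum_{i,j}|y_{ij}-y'_{ij}|,$$

which counts the moved topics when $y,y'\in\mathcal X$.

The learner starts at a given $x_0\in\mathcal X$. In round $t$ it chooses $x_t\in\mathcal X$ and then observes the traffic $\theta_t\in[0,1]^k$. Its total cost is

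$$\mathrm{cost}_T(\mathrm{ALG})=\sum_{t=1}^T\Big(\|x_t^\top\theta_t\|_\infty+\lambda\operatorname{mv}(x_t,x_{t-1})\Big).$$

This is the model of Wang et al. with bounded traffic and the same switching price at every server.

**Definition 2.1.** The dynamic regret is $\mathrm{Reg}_T=\mathrm{cost}_T(\mathrm{ALG})-\mathrm{cost}_T(\mathrm{OPT})$, where OPT is the cheapest sequence of assignments in hindsight.

Let $\bar y$ be $y$ with $1/m$ subtracted from every entry. The *excess* of $y\in\mathcal Y$ is the amount by which its largest load exceeds the average:

$$g(y,\theta)=\max_j(\bar y^\top\theta)_j=\|y^\top\theta\|_\infty-\|\theta\|_1/m\ge0 .$$

Replacing the largest load by $g$ in the cost gives the *excess cost* and leaves the regret unchanged. The rows of $y-y'$ sum to zero, so each of its columns has $\ell_1$ norm at most $\operatorname{mv}(y,y')$. Hence

$$|g(y,\theta)-g(y',\theta)|\le\operatorname{mv}(y,y').\tag{1}$$

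Unmarked norms are Euclidean, and Frobenius for matrices.

### 2.1 Example: Traffic Known in Advance

Lay out one unit interval per topic, and divide each into $T$ cells. Let measure $t$ spread mass $\theta_{t,i}$ over cell $t$ of topic $i$. By Alon's theorem, $(m-1)T$ cuts suffice to give each server a $1/m$ share of all $T$ measures. In round $t$, put each topic on the server that owns the left end of its cell $t$.

Each cut causes at most one migration and divides at most one cell. After the initial placement, the excess cost per round is therefore $O(1)$, however large $k$ is.

This does not yet give an online algorithm. A new splitting in each window may move all $k$ topics, and an error of norm $\eta$ may add order $\sqrt k\,\eta$ to a load.

**Paper structure.** Section 3 removes these two obstacles and states the matching lower bounds. Section 4 gives the efficient variant. The longer proofs are in the appendix.

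## 3 Balancing Using Predictions

### 3.1 Predictions and Error Profiles

**Assumption 3.1.** Before choosing $x_t$, the learner receives $\theta^{(t)}_s\in[0,1]^k$ and $\epsilon^{(t)}_s$ for all $s\ge t$, with $\|\theta_s-\theta^{(t)}_s\|\le\epsilon^{(t)}_s$. The traffic, predictions and uncertainties do not depend on the learner's random choices.

The cube has diameter $\sqrt k$, so we may take $\epsilon_s^{(t)}\le\sqrt k$.

**Definition 3.2.** An instance has *error profile* $0\le\eta_1\le\eta_2\le\dots\le\sqrt k$ if $\epsilon^{(t)}_{t+S-1}=\eta_S$ for all $t$ and $S$. We call $S$ the *lead* of that prediction. The minimax regret per round is

$$\rho_{\rm rand}=\limsup_{T\to\infty}\frac1T\,\inf_{\rm ALG}\ \sup\ \mathbb E[\mathrm{Reg}_T],$$

where the supremum is over instances with this profile. Restricting the infimum to deterministic algorithms defines $\rho_{\rm det}$.

Wang et al. (2022, Theorem 3.4 and the proof of Theorem 3.5) show that optimizing the predicted cost over a window contributes at most $B+2L\sum_s\epsilon_s^{(t)}$ to the regret. With $B=\lambda k$ and $L=\sqrt k$, this gives

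$$\rho_{\rm rand}\le\rho_{\rm det}\le \lambda k/S+2\sqrt k\,\eta_S\qquad\text{for every }S.\tag{2}$$

### 3.2 Balancing in a Fixed Time Horizon

Our plan for a window starts and ends near a random *home assignment* $\sigma$.

**Theorem 3.3.** *Fix predictions $\hat\theta_1,\dots,\hat\theta_S$, and let $\sigma$ be uniform on $\mathcal X$. There is a randomized procedure that maps these inputs to assignments $x_1,\dots,x_S$ with the following properties.*

*(a) With $x_0=x_{S+1}=\sigma$,*
$$\mathbb E\sum_{s=1}^{S+1}\operatorname{mv}(x_s,x_{s-1})\le C\big(\sqrt{kS}+S\big).$$

*(b) For all fixed $\theta_1,\dots,\theta_S\in[0,1]^k$,*
$$\mathbb E\sum_{s=1}^Sg(x_s,\theta_s)\le C\Big(S+\sum_{s=1}^S\|\theta_s-\hat\theta_s\|\Big).$$

*Proof sketch.* We project $\sigma$ onto the fractional assignments that balance all $S$ predictions. The expected squared distance is $O(S)$, independently of $k$. We then round all but $O(S)$ topics while keeping the balance. Necklace splitting assigns the remaining topics with $O(S)$ migrations.

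The main difficulty is (b), because the topological step gives no control over which splitting it returns. For any quadratic weighting of the error directions, we find $O(S)$ further linear constraints under which *every* splitting with few cuts has small weighted imbalance. A minimax argument then handles all directions at once. Appendix A gives the full proof. ∎

### 3.3 Infinite Time Horizon and the Choice of Window

A window now costs $\sqrt{kS}$ plus its total uncertainty. Algorithm 1 balances these two terms.

> **Algorithm 1: Dynamic Necklace Planning**
>
> 1. Draw $\sigma$ uniformly from $\mathcal X$, and set $t=1$.
> 2. Find the largest $S\le\min\{k,T-t+1\}$ with $\sum_{s=t}^{t+S-1}\epsilon_s^{(t)}\le\sqrt{kS}$. The value $S=1$ always qualifies.
> 3. Apply Theorem 3.3 to $\sigma$ and $\theta^{(t)}_t,\dots,\theta^{(t)}_{t+S-1}$, and execute the $S$ assignments.
> 4. Set $t=t+S$. If $t\le T$, return to step 2.

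**Theorem 3.4.** *Under Assumption 3.1, Algorithm 1 has $\mathbb E[\mathrm{Reg}_T]\le\lambda k+C\sqrt{kTI}$, where $I$ is its number of windows.*

*Proof.* The regret is at most the learner's excess cost. Bound the first move of each window by a detour through $\sigma$. The move from $x_0$ to $\sigma$ costs at most $\lambda k$. The windows and predictions do not depend on $\sigma$, so Theorem 3.3 applies to each window. A window of length $S_i\le k$ thus has expected excess cost $O(\sqrt{kS_i})$. Finally, $\sum_i\sqrt{S_i}\le\sqrt{TI}$. ∎

### 3.4 Lower Bounds and the Minimax Regret

**Theorem 3.5.** *Let $k>4m(m+1)$. For every error profile and every integer $n\ge1$:*

1. *$\rho_{\rm rand}\ge c\min\{\sqrt{k/n},\ \eta_n\}-C$, provided $n\le k$;*
2. *$\rho_{\rm det}\ge c\min\{k/n,\ \sqrt k\,\eta_n\}-C$;*
3. *$\rho_{\rm rand}\ge c\min\{1,\ k/n,\ \sqrt k\,\eta_n\}$.*

The proof is in Appendix B. To combine the bounds, define

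$$\beta(S)=\min\{\sqrt{k/S},\ k/S\},\qquad \ell(\eta)=\min\{\sqrt k\,\eta,\ 1+\eta\}.$$

**Theorem 3.6.** *For $k>4m(m+1)$ and every error profile,*

$$\rho_{\rm rand}=\Theta\Big(\inf_{S\ge1}\big[\beta(S)+\ell(\eta_S)\big]\Big),\qquad \rho_{\rm det}=\Theta\Big(\inf_{S\ge1}\big[k/S+\sqrt k\,\eta_S\big]\Big).$$

*Proof. Upper bounds.* The deterministic bound is (2). Let $r$ be the first infimum. If $r<1$, every $S$ with $\beta(S)+\ell(\eta_S)<1$ has $\beta(S)=k/S$ and $\ell(\eta_S)=\sqrt k\,\eta_S$. So (2) suffices again.

For $r\ge1$ we use Algorithm 1. All its windows but the last have a common length $S^*$, so its regret per round is $O(\sqrt{k/S^*})$. If $S\le S^*$ or $S^*=k$, then $\sqrt{k/S^*}\le1+\beta(S)$. Otherwise $S^*+1$ failed the test in step 2, which gives

$$\ell(\eta_S)\ge\eta_S\ge\eta_{S^*+1}>\sqrt{k/(S^*+1)}.$$

Hence $\sqrt{k/S^*}=O(1+r)$.

*Lower bounds.* Each infimum has the form $\inf_S(a_S+b_S)$, where $a_S\downarrow0$, $a_S\le2a_{S+1}$ and $b_1\le2a_1$. If $b_S<a_S$ for all $S$, the infimum is zero. Otherwise let $n$ be the first index with $b_n\ge a_n$. Taking $S=\max\{1,n-1\}$ shows that the infimum is at most $4a_n$.

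Write $\rho$ for the corresponding minimax regret. Part 3 of Theorem 3.5 gives $\rho\ge c\min\{1,a_n\}$. If $a_n>1$, then $n<k$, and part 1 or part 2 gives $\rho\ge c(a_n-1)-C$. Together these imply $\rho=\Omega(a_n)$. ∎

### 3.5 Extension to Random Errors

Theorem 3.3(b) is linear in the realized errors. Theorem 3.4 therefore also holds for random instances that are independent of the learner's coins. It is enough that $\epsilon_s^{(t)}$ bounds the conditional expectation of $\|\theta_s-\theta_s^{(t)}\|$ given the information at time $t$.

## 4 Recursive Algorithm for Efficient Planning

The splitting step is the only part of our procedure that is not efficient. We replace it by repeatedly halving the window and rounding further in each half. The recursion is in the spirit of Alon and Graur (2020) and Gupta et al. (2021).

**Theorem 4.1.** *Theorem 3.3 holds, with the bound in (a) replaced by $C(\sqrt{kS}+S\log 2S)$, for a procedure that uses $\mathrm{poly}(k,S)$ arithmetic operations, eigendecompositions and Euclidean projections onto polytopes of polynomial description size. With this procedure, for $k>4m(m+1)$, Algorithm 1 has regret $O(\rho_{\rm rand}+\log k)$ per round under every error profile.*

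The proof is in Appendix C.

## 5 Conclusion

This paper determines how the regret of the streaming problem depends on the number of topics and on the quality of predictions. Optimizing the predicted cost over the best window is minimax optimal among deterministic methods. Repairing a random assignment can be better by a factor of order $\sqrt k$. We have not optimized the dependence on $m$ and $\lambda$, and we do not know whether an efficient algorithm can avoid the additive $\log k$.

# Appendix

## A Proof of Theorem 3.3

We use three published results.

**Hobby–Rice theorem.** For integrable $h:[0,n]\to\mathbb R^D$, some function $\varsigma:[0,n]\to\{\pm1\}$ with at most $D$ sign changes has $\int\varsigma h=0$.

**Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Suppose a process on a metric space $(K,\varrho)$ satisfies $\Pr(|X_v-X_{v'}|>u)\le2e^{-u^2/2\varrho(v,v')^2}$. Let $\mathcal N(r)$ be the covering number of $K$ at radius $r$. Then, with probability at least $1-2e^{-u^2}$,

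$$\sup_{v,v'}|X_v-X_{v'}|\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr+u\operatorname{diam}K\Big).$$

**The $M^*$ bound** (Vershynin, 2018, Theorem 9.4.2). Let $K\ni0$ be a bounded subset of a Euclidean space. Let $w(K)=\mathbb E\sup_{v\in K}\langle\gamma,v\rangle$ for a standard Gaussian $\gamma$. Then there are $S$ linear functionals whose common kernel meets $K$ only in points of norm at most $Cw(K)/\sqrt S$.

For $Q\succeq0$, write $\|A\|_Q^2=\operatorname{tr}(A^\top QA)$. We write $y_i$ for row $i$ of $y$. The proof needs four lemmas.

**Lemma A.1 (Projection).** *Let $V\subseteq\mathbb R^k$ be a subspace of dimension at most $D$, where $D\ge1$. Let $\mathcal Y_V=\{y\in\mathcal Y:\bar y^\top v=0\text{ for all }v\in V\}$. For $\sigma$ uniform on $\mathcal X$,*

$$\mathbb E\min_{y\in\mathcal Y_V}\|y-\sigma\|^2\le CD.$$

*Proof.* Let $\sigma(i)$ be the server of topic $i$, and put $t_i=1-y_{i,\sigma(i)}$. Since $\|y-\sigma\|^2\le2\sum_it_i^2$, it suffices to bound $\Gamma=\min_{\mathcal Y_V}\sum_it_i^2$.

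*Duality.* Let $E$ be the space of $k\times m$ matrices with columns in $V$ and zero row sums, so $\dim E\le mD$. A point $y\in\mathcal Y$ lies in $\mathcal Y_V$ exactly when $\bar y\perp E$. The minimax theorem gives

$$\Gamma=\sup_{v\in E}G(v),\qquad G(v)=\min_{y\in\mathcal Y}\Big[\sum_it_i^2+\langle v,\bar y\rangle\Big].$$

The function $G$ is concave, and $G(0)=0$.

Put $w_{ij}=v_{ij}-\min_lv_{il}$. In row $i$, a minimizer sends the displaced mass to a server with $w_{ij}=0$. Therefore

$$G(v)=\sum_i\Big[\psi(w_{i,\sigma(i)})-\frac1m\sum_jw_{ij}\Big],\qquad \psi(u)=\min_{0\le t\le1}\big[t^2+(1-t)u\big].$$

Here $\psi(u)=u-H(u)$, where $H(u)=u^2/4$ on $[0,2]$ and $H(u)=u-1$ for $u\ge2$. The function $H$ is convex and increasing. The function $\psi$ is $1$-Lipschitz with values in $[0,1]$.

Let $\operatorname{osc}$ denote the largest entry of a vector minus its smallest. Define

$$X_v=\sum_i\big[\psi(w_{i,\sigma(i)})-\mathbb E\psi(w_{i,\sigma(i)})\big],\qquad\Phi(v)=\sum_iH(\operatorname{osc}v_i).$$

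Then

$$G(v)=X_v-\frac1m\sum_{i,j}H(w_{ij})\le X_v-\frac{\Phi(v)}m.\tag{3}$$

*Chaining.* Put $\varrho(v,v')^2=\sum_i\min\{1,\operatorname{osc}(v_i-v'_i)\}^2$. Since $|w_{ij}-w'_{ij}|\le\operatorname{osc}(v_i-v'_i)$, Hoeffding's inequality gives the increment condition of Dudley's inequality. Also $\varrho(v,v')^2\le4\Phi(v-v')$, because $\min\{1,u\}^2\le4H(u)$.

For $R>0$, the set $K=\{v\in E:\Phi(v)\le R\}$ is a symmetric convex body in $E$. By the volume argument, for $0<\delta\le1$ it is covered by $(3/\delta)^{mD}$ translates of $\delta K$ centered in $K$. Convexity gives $\Phi\le\delta R$ on $\delta K$, so each translate has $\varrho$-radius at most $2\sqrt{\delta R}$. All of $K$ lies within distance $2\sqrt R$ of the origin, where $X$ vanishes.

Dudley's inequality now gives an absolute constant $C_0$ such that, with probability at least $1-2e^{-u^2}$,

$$\sup_KX_v\le C_0\sqrt R\,(\sqrt{mD}+u).$$

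Choose $R=4C_0^2m^2(\sqrt{mD}+u)^2$, so that the right side equals $R/2m$. On this event, (3) shows that $G\le R/2m$ on $K$ and $G<0$ on its boundary. By concavity and $G(0)=0$, also $G<0$ outside $K$. Hence

$$\Pr\big(\Gamma>2C_0^2m(\sqrt{mD}+u)^2\big)\le2e^{-u^2}.$$

Integrating this tail bound proves the lemma. ∎

**Lemma A.2 (Rounding).** *Let $y\in\mathcal Y$, let $Q\succeq0$, and let $V\subseteq\mathbb R^k$ have dimension at most $D$. We can sample $y'\in\mathcal Y$ with at most $2mD$ fractional rows such that $\mathbb Ey'=y$, $(y'-y)^\top v=0$ for all $v\in V$, and*

$$\mathbb E\|y'-y\|_Q^2\le2\sum_iQ_{ii}\,\mathbb E\|y'_i-y_i\|^2\le2\operatorname{tr}Q.$$

*Integral rows of $y$ do not change.*

*Proof.* Suppose the current point has $n>2mD$ fractional rows. In each such row $i$, pick two positive entries $j,j'$ and put $b_i=(e_j-e_{j'})/\sqrt2$. For $\alpha\in\mathbb R^n$, let $U$ have rows $\alpha_ib_i$ in these positions and zero rows elsewhere.

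Then $\|U\|_Q^2=\alpha^\top M\alpha$ with $M\succeq0$ and $M_{ii}=Q_{ii}$. Write $M=\Delta^{1/2}P\Delta^{1/2}$, where $\Delta$ is the diagonal of $M$ and $P\succeq0$ has diagonal entries at most one. Fewer than $n/2$ eigenvalues of $P$ exceed $2$.

Require that $\Delta^{1/2}\alpha$ be orthogonal to the corresponding eigenvectors, and that $U^\top v=0$ on $V$. These are fewer than $n/2+mD<n$ linear conditions, so some $\alpha\ne0$ satisfies them. For this $\alpha$,

$$\|U\|_Q^2\le2\sum_iQ_{ii}\|U_i\|^2.$$

Move along $U$ or $-U$ as far as $\mathcal Y$ allows, with probabilities that give the step mean zero. Each step creates a zero entry, and zero entries never change. So the process ends within $km$ steps.

Orthogonality of martingale increments gives the first inequality. The second holds because $\mathbb E\|y'_i-y_i\|^2\le\mathbb E\|y'_i\|^2\le1$. ∎

**Lemma A.3 (Splitting).** *Let $y\in\mathcal Y$ have at most $n$ fractional rows. Let $\Lambda:(\mathbb R^{k\times m})^S\to\mathbb R^D$ be linear. There are $z_1,\dots,z_S\in\mathcal Y$ and $x_1,\dots,x_S\in\mathcal X$, all agreeing with $y$ on its integral rows, such that $\Lambda(z_1-y,\dots,z_S-y)=0$ and each of*

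$$\sum_{s=2}^S\operatorname{mv}(z_s,z_{s-1}),\qquad\sum_{s=2}^S\operatorname{mv}(x_s,x_{s-1}),\qquad\sum_{s=1}^S\operatorname{mv}(x_s,z_s)$$

*is at most $N=2m(D+2n)$.*

*Proof.* We may assume that the fractional rows are exactly $1,\dots,n$. All intervals are half-open. We identify $p\in\mathbb R^n$ with the function equal to $p_i$ on $[i-1,i)$.

*Two colors.* We claim that for every $p\in[0,1]^n$ and integrable $h:[0,n)\to\mathbb R^D$, some union $A$ of at most $D+2n$ intervals has $\int_Ah=\int ph$.

By compactness of the set of endpoints, it suffices to treat $p\in2^{-l}\mathbb Z^n$. We use induction on $l$, the case $l=0$ being immediate. Put $q=2\min\{p,1-p\}$ and $J=\{p>1/2\}$. Let $\tilde h$ equal $-h$ on $J$ and $h$ elsewhere. The induction hypothesis supplies a set $A'$ for $(q,\tilde h)$.

Apply the Hobby–Rice theorem to $\tilde h\mathbf 1_{A'}$. It cuts $A'$ into at most $2D+2n$ intervals, in two classes with equal integrals of $\tilde h$. One class $A''$ has at most $D+n$ intervals. The symmetric difference $A=A''\triangle J$ then has at most $D+2n$ intervals, and

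$$\int_Ah=\int_Jh+\int_{A''}\tilde h=\int_Jh+\frac12\int q\tilde h=\int ph.$$

*Many colors.* Let $p^1,\dots,p^m\in[0,1]^n$ sum to one, and let $h_1,\dots,h_m:[0,n)\to\mathbb R^D$ be integrable. We claim that some coloring $\chi:[0,n)\to[m]$ with at most $2(m-1)(D+2n)$ breakpoints satisfies

$$\int h_{\chi(u)}(u)\,du=\int\sum_jp^jh_j.\tag{4}$$

We use induction on $m$, starting from the trivial case $m=1$. For $j<m$ put $q^j=p^j/(1-p^m)$, using any probability vector where $p^m=1$. Put $h_0=\sum_{j<m}q^jh_j$.

Take the set $A$ of the first claim for $(p^m,h_m-h_0)$. Take a coloring for the weights $q^j$ and the functions $h_j\mathbf 1_{A^c}$, and recolor $A$ with color $m$. This adds at most $2(D+2n)$ breakpoints. The left side of (4) becomes

$$\int_Ah_m+\int_{A^c}h_0=\int h_0+\int p^m(h_m-h_0),$$

which equals the right side.

*Reading off a schedule.* Divide $[i-1,i)$ into $S$ equal cells $(i,1),\dots,(i,S)$. On cell $(i,s)$, let $h_j$ be $S$ times the coefficient vector of entry $(s,i,j)$ in $\Lambda$. Apply (4) with $p^j_i=y_{ij}$. Let $(z_s)_{ij}$ be the fraction of cell $(i,s)$ that has color $j$. Then (4) is the required linear identity.

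For $u\in[0,1)$, let $x^u_s$ put topic $i\le n$ on server $\chi(i-1+(s-1+u)/S)$. Each sequence $x^u$ makes at most $N$ migrations. Since $z_s=\int_0^1x_s^u\,du$, convexity gives the same bound for $z$. Take $x=x^0$. It differs from $z$ only in cells that have a breakpoint in their interior. ∎

**Lemma A.4 (Robustness).** *Let $Q_1,\dots,Q_S\succeq0$ have total trace $S$, and let $F$ be a set of at most $n$ topics. Let $\Xi$ be the set of sequences $\xi_1,\dots,\xi_S\in[-1,1]^k$, supported on $F$, with $\sum_{s\ge2}\|\xi_s-\xi_{s-1}\|_1\le N$. There are $S$ linear functionals such that every $\xi\in\Xi$ in their common kernel satisfies*

$$\sum_s\xi_s^\top Q_s\xi_s\le C(S+n+N)^2/S.$$

*Proof.* Apply the $M^*$ bound to $K=\{(Q_s^{1/2}\xi_s)_s:\xi\in\Xi\}$. It suffices to show that

$$w(K)=\mathbb E\sup_{\xi\in\Xi}\sum_s\langle\xi_s,\gamma_s\rangle\le S+n+N,$$

where the $\gamma_s$ are independent centered Gaussians with covariances $Q_s$.

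Fix $i\in F$ and set $r_0=0$. Recursively write $r_{s-1}+\gamma_{s,i}=r_s+a_s$. Here $a_s=0$ if the left side lies in $[-1,1]$, and $r_s=0$ otherwise. Then $|r_s|\le1$ and $|a_s|\le a_s^2$.

Since $r_sa_s=0$ and $\gamma_{s,i}$ is independent of $r_{s-1}$,

$$\mathbb Er_s^2+\mathbb Ea_s^2=\mathbb Er_{s-1}^2+(Q_s)_{ii}.$$

Thus $\mathbb E\sum_sa_s^2\le\sum_s(Q_s)_{ii}$. For every $\xi\in\Xi$, summation by parts gives

$$\sum_s\xi_{s,i}\gamma_{s,i}=\sum_s\xi_{s,i}a_s+\sum_s\xi_{s,i}(r_s-r_{s-1})\le\sum_sa_s^2+1+\sum_{s\ge2}|\xi_{s,i}-\xi_{s-1,i}|.$$

Sum over $i\in F$, take the supremum over $\xi$, and then take expectations. ∎

**Proof of Theorem 3.3.** Let $\mathcal Q$ be the set of tuples $Q=(Q_1,\dots,Q_S)$ of positive semidefinite $k\times k$ matrices with total trace $S$. Steps 1–3 define a procedure for each fixed $Q\in\mathcal Q$. Step 4 chooses $Q$.

*Step 1: project.* Put $Q_\Sigma=\sum_sQ_s$. At most $S$ of its eigenvalues exceed one. Let $V$ be spanned by the corresponding eigenvectors and the predictions, so $\dim V\le2S$. Let $y$ be the projection of $\sigma$ onto $\mathcal Y_V$. Lemma A.1 gives $\mathbb E\|y-\sigma\|^2\le CS$.

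Obtain $Q'$ from $Q_\Sigma$ by setting those eigenvalues to zero. All eigenvalues of $Q'$ are at most one, so

$$\|\bar y\|_{Q_\Sigma}=\|\bar y\|_{Q'}\le\|\bar\sigma\|_{Q'}+\|y-\sigma\|.$$

The rows of $\bar\sigma$ are independent and centered, which gives $\mathbb E\|\bar\sigma\|_{Q'}^2\le\operatorname{tr}Q'\le S$. Hence $\mathbb E\|\bar y\|^2_{Q_\Sigma}\le CS$.

*Step 2: round.* Apply Lemma A.2 to $y$, with $Q_\Sigma$ and the span of the predictions. The result $y'$ has at most $n=2mS$ fractional rows, and $\mathbb E\|y'-y\|^2_{Q_\Sigma}\le2S$.

The quantity $\operatorname{mv}(\sigma,y')=\sum_i(1-y'_{i,\sigma(i)})$ is affine in $y'$. Therefore

$$\mathbb E\operatorname{mv}(\sigma,y')=\mathbb E\operatorname{mv}(\sigma,y)\le\sqrt k\,\mathbb E\|y-\sigma\|\le C\sqrt{kS}.\tag{5}$$

*Step 3: split.* Take the functionals of Lemma A.4 for the fractional rows of $y'$ and $N=12m^2S$. Apply Lemma A.3 to $y'$ with the following $D=2mS$ conditions:

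- $(z_s-y')^\top\hat\theta_s=0$ for every $s$;
- for every $j\in[m]$, the $S$ functionals vanish on the sequence of $j$-th columns of $z_s-y'$.

Since $2m(D+2n)=N$, each of these column sequences lies in $\Xi$. Lemma A.4 gives $\sum_s\|z_s-y'\|_{Q_s}^2\le CS$. Writing $\bar z_s=\bar y+(y'-y)+(z_s-y')$, we obtain

$$\bar z_s^\top\hat\theta_s=0,\qquad\sum_s\operatorname{mv}(x_s,z_s)\le CS,\qquad\mathbb E\sum_s\|\bar z_s\|_{Q_s}^2\le CS.\tag{6}$$

There are at most $N$ migrations within the window, and $\operatorname{mv}(x_s,y')\le n$ for every $s$. Together with (5), this proves (a) for every fixed $Q$.

*Step 4: choose the weights.* We solve the game over $\mathcal Q$ by no-regret learning, as in Freund and Schapire (1999). For an output $z$, put $Z=(\bar z_s\bar z_s^\top)_s$. Then $\langle Q,Z\rangle=\sum_s\|\bar z_s\|_{Q_s}^2$ and $\|Z\|\le k\sqrt S$. The set $\mathcal Q$ is convex, with diameter at most $2S$.

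Simulate Steps 1–3 a total of $M=k^2S$ times, each time with a fresh home assignment. Simulation $l$ uses weights $Q^l$ and returns $Z^l$. Update the weights by projected online gradient ascent (Zinkevich, 2003). Its regret is at most the diameter times the gradient bound times $\sqrt M$. For every $Q^*\in\mathcal Q$, this gives

$$\frac1M\sum_l\langle Q^*,Z^l\rangle\le\frac1M\sum_l\langle Q^l,Z^l\rangle+2S.$$

The weights $Q^l$ depend only on earlier simulations. By (6), the right side therefore has expectation at most $CS$.

Now choose $l$ uniformly, and run Steps 1–3 with $Q^l$ and the actual $\sigma$. These weights are independent of $\sigma$, so (a) still holds. The resulting $Z$ has the same law as $Z^l$. Thus $\mathbb E\langle Q^*,Z\rangle\le CS$ for every fixed $Q^*$.

Take $Q^*_s=S\,ee^\top/\|e\|^2$ for one index $s$, and set the other matrices to zero. This yields

$$\mathbb E\|\bar z_s^\top e\|^2\le C\|e\|^2\qquad\text{for all }s\text{ and }e\in\mathbb R^k.\tag{7}$$

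Finally, (1) and (6) give

$$g(x_s,\theta_s)\le\operatorname{mv}(x_s,z_s)+\|\bar z_s^\top(\theta_s-\hat\theta_s)\|.$$

Summing over $s$ and applying (6) and (7) proves (b). ∎

## B Proof of Theorem 3.5

Apply Theorem 3.3 with $S=T$ and exact predictions. It shows that, on every traffic sequence, the excess cost of OPT is at most

$$\lambda k+C(\sqrt{kT}+T).\tag{8}$$

For parts 1 and 2 it is therefore enough to bound the learner's excess cost from below. In both parts, predictions are exact at leads below $n$ and zero at all other leads. For randomized algorithms, it suffices to bound the expected regret on a random instance.

**Proof of part 1.** Choose disjoint sets $F_0,\dots,F_{n-1}$ of $q=\lfloor k/n\rfloor$ topics, and put $\delta=\min\{1,\lambda,\eta_n/\sqrt q\}$. In round $t$, each topic of $F_{t\bmod n}$ independently has traffic $0$ or $\delta$, with equal probability. All other topics have none. The predictions are valid because $\|\theta_t\|\le\eta_n$.

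For $t>n$, the assignment $x_{t-n}$ is independent of $\theta_t$. Given this assignment,

$$(\bar x_{t-n}^\top\theta_t)_1=\text{constant}+\frac\delta2\sum_{i\in F_{t\bmod n}}(\bar x_{t-n})_{i1}\,\varsigma_i,$$

where the $\varsigma_i$ are independent signs. Each $(\bar x_{t-n})_{i1}$ has absolute value at least $1/m$. By symmetry and Khintchine's inequality, the expected absolute value of this quantity is at least $\delta\sqrt q/(2\sqrt2\,m)$.

The entries of $\bar x^\top\theta$ sum to zero, so $g(x,\theta)\ge|(\bar x^\top\theta)_1|/m$. Hence $\mathbb Eg(x_{t-n},\theta_t)\ge c\delta\sqrt q$.

Let $M_t$ count the migrations of topics in $F_{t\bmod n}$ during rounds $t-n+1,\dots,t$. Then

$$g(x_t,\theta_t)\ge g(x_{t-n},\theta_t)-\delta M_t.$$

Each migration is counted for at most one $t$, and it costs $\lambda\ge\delta$. The learner's expected excess cost is therefore at least $c\delta\sqrt q\,(T-n)$. Since $q\ge k/2n$, subtracting (8) proves the claim. ∎

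**Proof of part 2.** Put $\delta=\min\{1,\lambda/n,\eta_n/\sqrt k\}$. In round $t>n$, give traffic $\delta$ to every topic on a most populated server of $x_{t-n}$. All other traffic is zero.

The information shown before the choice of $x_t$ depends only on earlier assignments. For a deterministic algorithm, this recursion therefore defines a fixed instance. Its predictions are valid because $\delta\sqrt k\le\eta_n$.

We have $g(x_{t-n},\theta_t)\ge\delta(k/m)(1-1/m)$. Each migration in rounds $t-n+1,\dots,t$ lowers this excess by at most $\delta$. A migration is counted for at most $n$ rounds, and it costs $\lambda\ge n\delta$. So the learner's excess cost is at least $\delta k(T-n)/2m$. Subtract (8). ∎

**Proof of part 3.** We force the learner to choose between two equally expensive migrations, and reveal the better one too late. Put

$$\nu=\min\{1,k/n,\sqrt k\,\eta_n\},\qquad\mu=\min\{1,\lambda\}.$$

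We may assume $\nu>0$. Set $\delta=\mu\nu/k$, $P=\lfloor k/\nu\rfloor$ and $R=\lceil3\lambda/\mu\rceil$. Then $\mu/2\le P\delta\le\lambda$.

*Construction.* Reserve one *marker* topic. Form $J=\lfloor(k-1)/(m+1)\rfloor\ge4m$ groups of $m+1$ other topics, and name three topics $p,q,r$ in each group. Leftover topics never have traffic.

A *$v$-test* of a group is a round in which its $m$ topics other than $v$ have traffic one, and nothing else has traffic. The test is *passed* if these topics occupy distinct servers. The largest load is one if the test is passed, and at least two otherwise.

A group is *closed* if it would pass both its $p$-test and its $q$-test. This forces $p$ and $q$ to share a server. A group is *open* if it would pass its $r$-test. No group is both closed and open.

The instance repeats a phase with six stages. Rounds after the last complete phase have no traffic.

1. Each group in turn takes $R$ consecutive pairs of tests, each a $p$-test followed by a $q$-test.
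2. Each group in turn takes $R$ $r$-tests.
3. There are $n$ rounds without traffic.
4. In each group, a fresh fair coin declares one of $p,q$ *idle*. For $P$ rounds, the marker has traffic one, and every group topic other than $r$ and the idle topic has traffic $\delta$.
5. Stage 2 is repeated.
6. Stage 1 is repeated.

Predictions are exact, except that traffic of size $\delta$ is omitted at leads $n$ and above. The error is at most $\delta\sqrt k\le\eta_n$. We measure costs above a baseline of one for every round with traffic.

*The offline cost.* Put the marker and every $r$ on server 1, every $p$ and $q$ on server 2, and the other topics of each group on distinct remaining servers. This costs at most $\lambda k$, once.

Move each idle topic to server 1 at the start of stage 2, and back at the start of stage 6. All tests are passed. In stage 4, server 1 has load one and every other server has load $J\delta\le1$. This schedule costs $2\lambda J$ per phase above the baseline.

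*The learner's cost.* Charge to each group the cost of its migrations within the phase, plus one for each test it fails. There are three cases.

- If the group is never closed during stage 1, each of its $R$ pairs contains a failed test or a migration between the two tests. The charge is at least $R\mu\ge3\lambda$. The same holds for stage 6.
- If it is never open during stage 2, or never open during stage 5, the charge is at least $R\ge3\lambda$.
- Otherwise it is closed, open, open and closed at four times in stages 1, 2, 5 and 6. It migrates between the first two times and between the last two. The charge is at least $2\lambda$, and at least $3\lambda$ if it also migrates between the two open times.

Let $\tau$ be the last round of stage 2. Call a group *regular* if it is open at $\tau$ and then makes no migration until stage 4 ends. If $U$ groups are not regular, the three cases show that the total charge is at least $2\lambda J+\lambda U$.

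For a group $a$ and a server $j$, put $Y_{aj}=0$ if the group is open at $\tau$ with its idle topic on $j$. Put $Y_{aj}=1$ otherwise. A regular group with $Y_{aj}=1$ places load $\delta$ on server $j$ throughout stage 4. Wherever the marker is, each round of that stage therefore costs at least

$$\delta\Big(\min_j\sum_aY_{aj}-U\Big)$$

above the baseline. Since $P\delta\le\lambda$, the whole phase costs at least $2\lambda J+P\delta\min_j\sum_aY_{aj}$ above the baseline.

The assignment $x_\tau$ is independent of this phase's coins, and an open group keeps $p$ and $q$ apart. Given $x_\tau$, each sum $\sum_aY_{aj}$ thus has mean at least $J/2$ and variance at most $J/4$. Bounding the largest deviation by the root of the sum of squared deviations gives

$$\mathbb E\min_j\sum_aY_{aj}\ge\frac J2-\frac{\sqrt{mJ}}2\ge\frac J4.$$

In expectation, the learner pays at least $\mu J/8\ge ck$ more per phase than the offline schedule. A phase has $6RJ+n+P\le Ck/\nu$ rounds, so $\rho_{\rm rand}\ge c\nu$. ∎

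## C Proof of Theorem 4.1

We change only Step 3 of Appendix A. Form a binary tree of intervals of rounds by halving $[S]$ as evenly as possible, down to single rounds. Attach $y'$ to the root.

For any other interval $W$, obtain $y^W$ by applying Lemma A.2 to its parent's point, with

$$V=\operatorname{span}\{\hat\theta_s:s\in W\},\qquad Q_W=\sum_{s\in W}Q_s.$$

Then $y^W$ balances every prediction in $W$ and has at most $2m|W|$ fractional rows. Put $z_s=y^{\{s\}}$, and obtain $x_s$ by rounding its at most $2m$ fractional rows arbitrarily. The first two statements of (6) follow.

Let $\Delta^W$ be the increment made at a non-root interval $W$. The increments along each root-to-leaf path form a martingale. Lemma A.2 and orthogonality give

$$\begin{aligned}
\mathbb E\sum_s\|z_s-y'\|_{Q_s}^2
&=\sum_W\mathbb E\|\Delta^W\|_{Q_W}^2
\le2\sum_W\sum_i(Q_W)_{ii}\,\mathbb E\|\Delta^W_i\|^2\\
&=2\sum_{s,i}(Q_s)_{ii}\,\mathbb E\|(z_s)_i-y'_i\|^2\le2S.
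\end{aligned}$$

So the third statement of (6) holds too, and Step 4 proves (b) as before.

If $W$ is the smallest interval of the tree containing $s$ and $s+1$, then $x_s$ and $x_{s+1}$ agree on all integral rows of $y^W$. They therefore differ in at most $2m|W|$ rows. Each internal interval arises from exactly one such pair, so there are at most $2mS\lceil\log_2S\rceil$ migrations within the window. Together with (5) and $\operatorname{mv}(x_s,y')\le2mS$, this gives the modified bound (a).

Step 1 uses one eigendecomposition and one projection onto a polytope. Each call to Lemma A.2 uses at most $km$ eigendecompositions and linear solves. Projection onto $\mathcal Q$ amounts to diagonalizing the $S$ matrices and projecting their eigenvalues onto a simplex. There are $k^2S$ simulations, so the total number of operations is polynomial.

Finally, Algorithm 1 uses windows of length at most $k$, so the additional cost is $O(\log k)$ per round. The proof of Theorem 3.6 bounds the remaining cost per round by $O(1+\rho_{\rm rand})$. ∎
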